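# Dimension-Free Euclidean Projections onto the Intersection of Randomly Oriented Norm Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast projections onto the intersection of two norm balls are known for special pairs, such as the $\ell_1$ and $\ell_{1,q}$ balls. For other pairs one combines the two individual projections, and the known linear rates involve geometric constants that can be arbitrarily bad. We prove that these constants disappear when the balls are in random relative orientation. Take any two closed convex sets in $\mathbb R^n$ that contain the origin, rotate one uniformly at random, and let $x^*$ be the projection of a standard Gaussian point $c$ onto their intersection. If $\langle c,x^*\rangle\ge\rho n$, then with high probability $O(\rho^{-1}\log(1/\epsilon))$ individual projections and $O(n)$ memory suffice to find $x^*$ to relative accuracy $\epsilon$. The implied constant is absolute, and the bound is optimal among algorithms that access the sets through projections. For most radii, Dykstra's unmodified algorithm needs $O(\rho^{-2}\log(1/\epsilon))$ iterations, which is also tight. The proof reflects one set in a hyperplane through the solution, and shows that the dual problem is well conditioned in all directions but one.

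## 1. Introduction

Models with two kinds of structure are often learned under two norm constraints, and projection-based solvers then have to project onto the intersection of two balls. Su, Yu & Fei-Fei (2012) reduced this task, for the $\ell_1$ and $\ell_{1,q}$ balls with $q\in\{2,\infty\}$, to bisection on one dual variable. In their experiments, generic methods such as Dykstra's algorithm were slower by orders of magnitude. Their reduction relies on the two norms being built on the same coordinates. It leaves open a broader question: when is projecting onto an intersection about as easy as projecting onto each ball?

We answer this question for arbitrary norms whose coordinate systems are incoherent. As is customary (McCoy & Tropp, 2014a), incoherence is modeled by a uniformly random orthogonal matrix $U$. The projection to be computed is

$$x^*=\arg\min_x\{\|x-c\|_2^2 \mid \|x\|_a\le\tau_1,\ \|U^\top x\|_b\le\tau_2\},\tag{1}$$

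where $c$ is Gaussian. Only one number turns out to matter, namely a lower bound $\rho$ on $\langle c,x^*\rangle/n$. By Stein's identity, the mean of $\langle c,x^*\rangle$ is the number of degrees of freedom of the projection. Thus $\rho$ measures the fraction of the dimensions that the constraints leave free.

Our contributions are as follows. Firstly, we prove that the dual of (1) grows quadratically, with modulus of order $\rho^2$, in every direction orthogonal to $x^*$ (Theorem 1). This holds at all scales, with no assumption of smoothness, curvature or polyhedrality. Secondly, we handle the remaining direction by bisection and obtain an algorithm that uses $O(\rho^{-1}\log(1/\epsilon))$ projections (Theorem 2). Thirdly, we show that Dykstra's algorithm has a dimension-free linear rate for most radii, also for more than two balls (Theorem 3 and Corollary 1). Finally, we show that both rates for two balls are optimal (Sec 5.2).

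We count projections in exact arithmetic and do not optimize constants. The random orientation is essential, so our results do not replace the method of Su et al. for aligned balls.

## 2. Related Work

Many single balls admit fast projections (Duchi et al., 2008; Quattoni et al., 2009). The standard way to combine them is the algorithm of Dykstra (1983), which is block minimization on the dual (Han, 1988). Its accelerated form reaches distance $\epsilon$ in $O(1/\epsilon)$ steps when a dual solution exists (Chambolle & Pock, 2015).

Linear convergence is known for polyhedra (Deutsch & Hundal, 1994), and for $C^2$-cone reducible sets under a genericity condition on $c$ (Wang & Pong, 2024). In both cases the constants depend on the instance. For two subspaces the rate is governed by their Friedrichs angle (Kayalar & Weinert, 1988; see Bello-Cruz, 2026, for recent refinements). This angle can be arbitrarily small even when $\rho$ is close to 1. For random subspaces the limiting distribution of the angles is known (Wachter, 1980). Theorem 1 can be read as extending the resulting angle bound to all convex sets containing the origin.

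For randomly oriented cones, Amelunxen et al. (2014) determine when the intersection is nontrivial, and Amelunxen & Lotz (2017) bound condition numbers of random conic feasibility problems. Agarwal et al. (2012) and Oymak et al. (2018) prove linear convergence of projected gradient on random designs, in general up to the statistical error. These works study cones fixed before the randomness is drawn. Here the relevant geometry sits at $x^*$, which depends on $U$. State evolution handles such dependence, but for a fixed number of iterations as $n\to\infty$ (Rangan et al., 2019; Gerbelot et al., 2020). We know of no earlier linear rate that is uniform over the sets, the dimension and the accuracy.

Several tools are borrowed. Lemma 1 is a change of variables related to the concentration of intrinsic volumes (McCoy & Tropp, 2014b) and of degrees of freedom (Bellec & Zhang, 2021). Lemma 2 is a Rice formula (Azaïs & Wschebor, 2009). Our three-point test follows Agarwal et al. (2011). The lower bound exposes a random matrix one query at a time, as in Simchowitz et al. (2018).

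## 3. Notations and Definitions

From now on $\|\cdot\|$ is the Euclidean norm, and $C$ denotes absolute constants that may change from line to line. For a closed convex set $K\ni0$, let $P_K$ be its projection and $\sigma_K$ its support function, and put

$$e_K(c)=\max_{z\in K}\{\langle c,z\rangle-\tfrac12\|z\|^2\}.$$

The function $e_K$ is convex and nonnegative, $e_K(0)=0$, and $\nabla e_K=P_K$. Almost everywhere, the Jacobian $DP_K$ exists and is symmetric with eigenvalues in $[0,1]$. For $x=P_K(c)$ we have $\langle c-x,x\rangle\ge0$, and hence

$$\tfrac12\|x\|^2\le\tfrac12\langle c,x\rangle\le e_K(c)\le\langle c,x\rangle.\tag{2}$$

In particular, $\sqrt{2e_K}$ is 1-Lipschitz.

For $x\ne0$, let $S(x)$ be the unit sphere of $x^\perp$ with its uniform probability measure. For a unit vector $g$, let $R_g=I-2gg^\top$ be the reflection in $g^\perp$.

We use two standard bounds (Beck, 2017, Ch. 10). Let $F$ be the sum of a proper closed convex function and a convex function with $L$-Lipschitz gradient, and let $v^*$ minimize $F$. Then $N$ steps of FISTA from $v_0$ give

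$$F(v_N)-F(v^*)\le2L\|v_0-v^*\|^2/N^2.\tag{3}$$

The proximal gradient method with step $1/L$ never increases $F$ and satisfies

$$F(v_{t+1})-F(v^*)\le\tfrac L2\big(\|v_t-v^*\|^2-\|v_{t+1}-v^*\|^2\big).\tag{4}$$

## 4. Euclidean Projection on Two Randomly Oriented Balls

We first state the model and its dual (Sec 4.1). We then show that near-optimal dual points lie close to a line (Sec 4.2), and search along that line (Sec 4.3). The proof of Proposition 2 is left to the appendix.

### 4.1. Problem Formulation

Let $A,B_0\subseteq\mathbb R^n$, $n\ge3$, be arbitrary closed convex sets containing the origin. Let $U$ be Haar distributed on $O(n)$, and let $c\sim N(0,I)$ be independent of $U$. Other variances are covered by rescaling the sets. Put

$$B=UB_0,\qquad K=A\cap B,\qquad x^*=P_K(c).$$

Fix $\rho\in(0,1]$ with $\rho n\ge C_0\log n$, where $C_0$ is a large absolute constant, and set $k=\rho n/2$. Let $\mathcal E_\rho$ be the event $\langle c,x^*\rangle\ge\rho n$. A statement holds *with high probability on $\mathcal E_\rho$* if the probability that $\mathcal E_\rho$ occurs and the statement fails is at most $e^{-\rho n/C}$.

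For example, suppose both sets contain the Euclidean ball of radius $2\rho\sqrt n$, with $\rho\le1/4$. By monotonicity of $P_K$, the event $\mathcal E_\rho$ then occurs whenever $\|c\|\ge\sqrt n/2$.

The dual objective and the associated primal point are

$$\Phi(v)=e_A(c-v)+\sigma_B(v),\qquad x(v)=P_A(c-v).$$

The first term of $\Phi$ has the 1-Lipschitz gradient $-x(v)$. The proximal map of $\sigma_B/L$ sends $z$ to $v=z-P_B(Lz)/L$, and then $\sigma_B(v)=\langle v,P_B(Lz)\rangle$. So a proximal gradient step, including its objective value, costs $O(1)$ projections. Write $\Phi^*=e_K(c)$ and $\operatorname{gap}(v)=\Phi(v)-\Phi^*$.

**Proposition 1** *We have $\inf\Phi=\Phi^*$. If $\operatorname{gap}(v)\le\Delta$, then*

1. $\|x(v)-x^*\|^2\le2\Delta$;
2. $0\le\sigma_B(v)-\langle v,x^*\rangle\le\Delta$;
3. $|\langle v,x^*\rangle|\le\Phi^*+\Delta$.

**Proof:** We have $e_A(y)=\min_u\{\sigma_A(u)+\frac12\|y-u\|^2\}$, and likewise for $K$. Also, $\sigma_K$ is the closure of the infimal convolution of $\sigma_A$ and $\sigma_B$ (Rockafellar, 1970, Cor. 16.4.1). This gives $\inf\Phi=\Phi^*$. Next, by strong concavity and $x^*\in A\cap B$,

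$$e_A(c-v)\ge\Phi^*-\langle v,x^*\rangle+\tfrac12\|x(v)-x^*\|^2,\qquad\sigma_B(v)\ge\langle v,x^*\rangle.$$

Adding these proves 1) and 2). Both left sides are nonnegative and hence at most $\Phi(v)$, which proves 3). $\square$

If $\mathcal E_\rho$ occurs and $\|c\|\le2\sqrt n$, then (2) gives

$$k\le\Phi^*\le2\sqrt n\,\|x^*\|,\qquad\Phi^*/\|x^*\|^2\le4n/\Phi^*\le8/\rho.\tag{5}$$

### 4.2. Localizing the Optimal Dual Variable

Write an oriented line as $\ell=\{y+tg\}$, with $\|g\|=1$ and $y\perp g$. For a closed convex set $K'\ni0$, the function

$$f(t)=\langle P_{K'}(y+tg),g\rangle=\tfrac{d}{dt}\,e_{K'}(y+tg)$$

is nondecreasing and 1-Lipschitz. Let $\kappa=10^{-5}$. We call $\ell$ *steep* for $K'$ if $f$ has a root $t_0\in[-\sqrt n,\sqrt n]$ and

$$|f(t_0+s)|\ge\kappa\rho|s|\qquad\text{for all }|s|\le\sqrt n.$$

We apply this notion to the reflected intersection $K^g=A\cap R_gB$.

**Proposition 2** *With high probability on $\mathcal E_\rho$, we have $\|c\|\le2\sqrt n$, and the line $c+\mathbb Rg$ is steep for $K^g$ for all $g\in S(x^*)$ outside a set $\Gamma$ of measure at most $e^{-\rho n/C}$.*

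The proposition has a geometrical interpretation. A point $z\in K^g$ yields two points $z\in A$ and $R_gz\in B$ that differ by an exact multiple of $g$. Room to move inside $K^g$ therefore means that $A$ and $B$ can be pulled apart along $g$ at little cost. Such room exists because $R_gU$ is again Haar distributed, so $K^g$ has as many degrees of freedom as $K$.

Let $w^\perp$ denote the component of $w$ orthogonal to $x^*$.

**Theorem 1** *With high probability on $\mathcal E_\rho$, (5) holds, $\Phi$ has a minimizer $v^*$, and every $v$ with $\operatorname{gap}(v)\le\Delta\le k$ satisfies*

$$\|v\|\le C_1\sqrt k/\rho,\qquad\|(v-v^*)^\perp\|\le C_1\sqrt\Delta/\rho,$$

*where $C_1$ is an absolute constant.*

**Proof:** Assume $\mathcal E_\rho$ and the conclusion of Proposition 2. It suffices to treat $\Delta>0$. Fix $g\in S(x^*)\setminus\Gamma$, write $c=y+tg$ with $y\perp g$, and let $t_0$ be the root given by steepness. Since $R_gx^*=x^*$, we have $x^*\in K^g\cap g^\perp$. Hence, on the whole line,

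$$e_{K^g}\ge\langle y,x^*\rangle-\tfrac12\|x^*\|^2=\Phi^*.\tag{6}$$

Let $|a|\le\kappa\rho\sqrt n$. By steepness and continuity, there is $s$ with $|s|\le|a|/(\kappa\rho)$ such that $z=P_{K^g}(y+(t_0+s)g)$ satisfies $\langle z,g\rangle=a$. Then $z\in A$ and $z-2ag=R_gz\in B$. Using these two points in the two terms of $\Phi$,

$$\begin{aligned}\Phi(v)&\ge\langle c,z\rangle-\tfrac12\|z\|^2-2a\langle v,g\rangle\\&=e_{K^g}(y+(t_0+s)g)+a(t-t_0-s)-2a\langle v,g\rangle\\&\ge\Phi^*+2a\,(b-\langle v,g\rangle)-a^2/(\kappa\rho),\end{aligned}$$

where $b=(t-t_0)/2$. The number $b$ does not depend on $v$, and $|b|\le2\sqrt n$. The choices $a=\pm\kappa\sqrt{\rho\Delta}$ are admissible and give

$$|\langle v,g\rangle-b|\le\kappa^{-1}\sqrt{\Delta/\rho}\qquad\text{whenever }\operatorname{gap}(v)\le\Delta\le k.\tag{7}$$

We now pass from most directions to all directions. For $\theta\le1/2$ and a unit vector $u\perp x^*$, the cap $\{g\in S(x^*):\langle g,u\rangle\ge\theta\}$ has measure at least $C^{-1}e^{-C\theta^2n}$. Take $\theta$ to be a small absolute multiple of $\sqrt\rho$. Then every such cap has larger measure than $\Gamma$. So for every $w\in\mathbb R^n$ there is $g\in S(x^*)\setminus\Gamma$ with $\|w^\perp\|\le\langle w,g\rangle/\theta$.

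Let $v$ and $v'$ have gap at most $\Delta$. Taking $w=v-v'$ and then $w=v$, we obtain from (7)

$$\|(v-v')^\perp\|\le C\sqrt\Delta/\rho,\qquad\|v^\perp\|\le C\sqrt{n/\rho}.$$

By Proposition 1 and (5), the component of $v$ along $x^*$ has length at most $2\Phi^*/\|x^*\|\le4\sqrt n$. Hence $\|v\|\le C\sqrt k/\rho$. The set $\{\operatorname{gap}\le k\}$ is therefore nonempty and compact, so a minimizer $v^*$ exists. Take $v'=v^*$. $\square$

The direction $x^*$ has to be excluded. If $A=B$ is a Euclidean ball that does not contain $c$, then $\Phi$ is minimal on the whole segment from $0$ to $c-x^*$.

### 4.3. Determining the Dual Variable

The exceptional direction is unknown, but $x(v)$ approximates it well enough. Let $\operatorname{gap}(v)\le\Delta\le k$, and write $v^*-v=\beta x^*+(v^*-v)^\perp$. Proposition 1 and (5) give $|\beta|\le32/\rho$ and $\|x(v)-x^*\|\le\sqrt{2\Delta}$. By Theorem 1, $v^*$ is thus within $C\sqrt\Delta/\rho$ of the line $v+\mathbb Rd$, where $d=x(v)/\|x(v)\|$. (If $x(v)=0$, any unit vector $d$ will do.)

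Put $t^*=\langle v^*-v,d\rangle$. We fix $\lambda=\rho^2/C_2\le1$, with the absolute constant $C_2$ so large that

$$\tfrac\lambda2\|v^*-v-t^*d\|^2\le\Delta/100,\qquad2C_1\sqrt k/\rho\le\sqrt{k/\lambda}.\tag{8}$$

We search on the convex auxiliary function

$$\phi(t)=\min_w\big\{\Phi(w)+\tfrac\lambda2\|w-v-td\|^2\big\}.\tag{9}$$

Taking $w=v^*$ gives

$$0\le\phi(t)-\Phi^*\le\Delta/100+\tfrac\lambda2(t-t^*)^2.\tag{10}$$

Let *Evaluate*$(t)$ run $N=\lceil30/\sqrt\lambda\rceil$ steps of FISTA on (9) from $v+td$, and return the last iterate and its objective value $\hat\phi$. The minimizer in (9) is at squared distance at most $2(\phi(t)-\Phi^*)/\lambda$ from the starting point. So (3), with $L=2$, yields

$$0\le\hat\phi-\phi(t)\le(\phi(t)-\Phi^*)/100.\tag{11}$$

**Algorithm 1** Projection onto $A\cap B$

1. **Input:** $c$, $P_A$, $P_B$, $\rho$, $\epsilon$.
2. $v=$ the result of $N$ FISTA steps on $\Phi$ from $0$; $\ \Delta=k$; $\ R=\sqrt{k/\lambda}$.
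3. **while** $2\Delta>\epsilon^2n$ **do**
4. $\quad d=x(v)/\|x(v)\|$; $\ J=[-R,R]$.
5. $\quad$ **loop**
6. $\qquad$ Let $t_1<t_2<t_3$ divide $J$ into four equal parts.
7. $\qquad(w_i,\hat\phi_i)=\textit{Evaluate}(t_i)$ for $i=1,2,3$.
8. $\qquad p=\arg\max_i\hat\phi_i$; $\ q=\arg\min_i\hat\phi_i$.
9. $\qquad$ **if** $\hat\phi_p-\hat\phi_q\le\Delta/8$ **then** break.
10. $\qquad$ Cut $J$ at $t_p$ and keep the part containing $t_q$.
11. $\quad$ **end loop**
12. $\quad v=w_2$; $\ R=|J|+2\sqrt{\Delta/\lambda}$; $\ \Delta=\Delta/2$.
13. **end while**
14. **Output:** $x(v)$.

**Theorem 2** *With high probability on $\mathcal E_\rho$, the following holds for every $\epsilon\in(0,1/2]$. Algorithm 1 returns a point within $\epsilon\sqrt n$ of $x^*$ after $O(\rho^{-1}\log(1/\epsilon))$ projections onto $A$ and $B$. It uses $O(n)$ memory and $O(n)$ further operations per projection.*

**Proof:** We show that $\operatorname{gap}(v)\le\Delta$ and $\|v-v^*\|\le R$ hold whenever line 3 is reached. Correctness then follows from Proposition 1. Initially both hold by (3), (8) and Theorem 1. They imply $t^*\in J$ at line 4.

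Consider a pass of the inner loop with $t^*\in J$. Put $H=\max_i\phi(t_i)-\Phi^*$ and $\omega=\hat\phi_p-\hat\phi_q$. By (11), the three values $\phi(t_i)$ differ by at most $\omega'=\omega+H/100$. Every point of $J$ is reached by extrapolating from two adjacent points $t_i$ by at most their spacing. Convexity therefore gives $\phi(t^*)\ge\min_i\phi(t_i)-\omega'$. With (10) we obtain $H\le2\omega'+\Delta/100$, and so

$$H\le3\omega+\Delta/50.$$

- Case 1: $\omega>\Delta/8$. Then $H\le4\omega$, and (11) gives $\phi(t_p)-\phi(t_q)\ge\omega-H/100>\Delta/10$. So $\phi(t_p)$ exceeds both $\phi(t_q)$ and $\phi(t^*)$. By convexity, $t^*$ and $t_q$ lie on the same side of $t_p$, and the cut keeps $t^*$ in $J$.
- Case 2: $\omega\le\Delta/8$. Then $\hat\phi_2-\Phi^*\le1.01H\le\Delta/2$. Hence $\operatorname{gap}(w_2)\le\Delta/2$ and $\|w_2-v-t_2d\|\le\sqrt{\Delta/\lambda}$. Together with (8) and $t^*\in J$, this gives $\|w_2-v^*\|\le|J|+2\sqrt{\Delta/\lambda}$. Line 12 thus restores the invariant.

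**Complexity Analysis:** There are $M=O(\log(1/\epsilon))$ outer iterations. In iteration $j$, let $L_j=\sqrt{\Delta/\lambda}$, let $R_j\ge L_j$ be the initial radius, and let $m_j$ be the number of cuts. By (10) and (11), Case 2 occurs once $|J|\le L_j/3$. Each cut keeps between one half and three quarters of $J$, so the final interval has $|J|\ge L_j/6$. Therefore

$$R_{j+1}\le13|J|\le26\,(3/4)^{m_j}R_j.$$

Since $R_M\ge2^{-M/2}R_0$, we get $\sum_jm_j=O(M)$. Each pass costs $O(N)=O(1/\rho)$ projections, and only $O(1)$ vectors are stored. $\square$

The theorem also covers a fixed input. Let $\|c_0\|=\sqrt n$, rotate both sets independently, and run the algorithm on $(1+\xi)c_0$, with $\xi$ uniform on $[0,\min(\epsilon,n^{-1/2})]$. In the frame of $A$, this point has density at most $C/\epsilon$ times the Gaussian density. So the failure probability grows by at most this factor, and the error at most doubles.

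## 5. Comparison with Other Methods

### 5.1. Efficiency of Dykstra's Algorithm

Dykstra's algorithm is the proximal gradient method on $\Phi$ with unit step:

$$v_0=0,\qquad x_t=x(v_t),\qquad v_{t+1}=v_t+x_t-P_B(v_t+x_t).$$

It has no safeguard against the exceptional direction. For most radii it needs none.

**Theorem 3** *Let $B=\tau UB_0$, where $\tau$ is independent and uniform on $[1,2]$, and let $\delta\in(0,1)$. On $\mathcal E_\rho$, outside an event of probability $\delta+e^{-\rho n/C}$, we have $\|x_t-x^*\|\le\epsilon\sqrt n$ for all $\epsilon\in(0,1/2]$ and all*

$$t\ge C\Big(\frac1{\rho^2}+\frac1{\rho\delta}\Big)\log\frac1\epsilon.$$

**Proof:** Fix $c$ and $U$, and write $\sigma=\sigma_{UB_0}$. The function

$$V(\tau)=\inf_v\{e_A(c-v)+\tau\sigma(v)\}$$

is nonnegative, nondecreasing and concave on $(0,\infty)$. So the measure $-V''$ has mass at most $2V(1/2)$ on $[1/2,\infty)$. Put $M=8V(\tau)/\delta=8\Phi^*/\delta$. By the Hardy–Littlewood maximal inequality, all $\tau\in[1,2]$ outside a set of measure $\delta$ satisfy $(-V'')([\tau-h,\tau+h])\le Mh$ for $0<h\le1/2$. At such a $\tau$, $V$ is differentiable and

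$$V(\tau)+hV'(\tau)-Mh^2\le V(\tau+h)\le\Phi(v)+h\sigma(v)\qquad(|h|\le1/2)$$

for every $v$ with $\Phi(v)<\infty$.

Let $\operatorname{gap}(v)\le\Delta\le k$. Taking $h=\pm\sqrt{\Delta/M}$ gives $|\sigma(v)-V'(\tau)|\le2\sqrt{M\Delta}$. Theorem 1 applies for each fixed $\tau$, so we may assume its conclusion. Part 2) of Proposition 1, applied to $v$ and $v^*$, gives $|\langle v-v^*,x^*\rangle|\le9\sqrt{M\Delta}$. By (5), $M/\|x^*\|^2\le64/(\rho\delta)$. Combining this with Theorem 1,

$$\operatorname{gap}(v)\ge\mu\|v-v^*\|^2,\qquad\mu^{-1}=C(\rho^{-2}+\rho^{-1}\delta^{-1}),\tag{12}$$

whenever $\operatorname{gap}(v)\le k$.

By (4), $\|v_t-v^*\|\le\|v^*\|\le C_1\sqrt k/\rho$. So (12) also holds at iterates whose gap exceeds $k$. Now (4) gives $\|v_t-v^*\|^2\le(1+2\mu)^{-t}\|v^*\|^2$. Summing (4) over $t$ further steps, we obtain for all $t'\ge2t$

$$\|x_{t'}-x^*\|^2\le2\operatorname{gap}(v_{2t})\le\frac{\|v_t-v^*\|^2}{t}\le\frac{Cn}{\rho t}(1+2\mu)^{-t}.\qquad\square$$

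**Corollary 1** *Let $K=K_1\cap\dots\cap K_m$, where $K_1=A$ and $K_2,\dots,K_m$ are closed convex sets containing $0$, independently rotated and scaled as in Theorem 3. On $\mathcal E_\rho$, outside an event of probability $m(\delta+e^{-\rho n/C})$, the cyclic Dykstra algorithm reaches distance $\epsilon\sqrt n$ in $\operatorname{poly}(m,1/\rho,1/\delta)\log(1/\epsilon)$ sweeps.*

**Proof:** The algorithm is cyclic block minimization, started at $0$, of

$$D(u)=\tfrac12\Big\|c-\sum_iu_i\Big\|^2+\sum_i\sigma_{K_i}(u_i).$$

As in Proposition 1, $\inf D=\Phi^*$, and the gap $\Delta=D(u)-\Phi^*$ is at least $\frac12\|c-\sum_iu_i-x^*\|^2$. For $i\ge2$, $D(u)$ is at least the two-set dual at $u_i$ for the pair $\bigcap_{j\ne i}K_j$ and $K_i$. Conditioning on the other sets, (12) controls each such $u_i$, and the bound on the sum controls $u_1$.

So $D$ has a minimizer $u^*$, and $\Delta\ge\mu'\|u-u^*\|^2$ for $\Delta\le k$, with $\mu'=\mu/(Cm^2)$. By convexity this extends to $\Delta\le D(0)\le2n$ after multiplying $\mu'$ by $\rho/4$. A sweep with displacement $d$ lowers $D$ by at least $\frac12\|d\|^2$. It ends at a point with the subgradient $(\sum_{j>i}d_j)_i$, of norm at most $m\|d\|$. Hence

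$$\Delta_{t+1}\le m^2\|d\|^2/\mu'\le2m^2(\Delta_t-\Delta_{t+1})/\mu'.\qquad\square$$

### 5.2. Optimality of the Rates

**Theorem 4** *Fix $\rho\le1/4$ and an integer $T$. Let $A$ and $B$ be independent uniformly random subspaces of dimension $\lfloor(\frac12+\rho)n\rfloor$. Consider any randomized algorithm that receives $c$ and makes $T$ adaptive calls to $P_A$ or $P_B$. With probability tending to 1 as $n\to\infty$, $\mathcal E_\rho$ occurs and the output $\hat x$ satisfies*

$$\|\hat x-x^*\|\ge\rho\,e^{-3\rho(T+1)}\sqrt n.$$

**Proof:** All limits are in probability, and we condition on the algorithm's random bits. Put $\alpha=\frac12+\rho$, $P_1=P_A$, $P_2=P_B$ and $Q_i=(P_i-\alpha I)/\sqrt{\alpha(1-\alpha)}$. Then $Q_i^2-I$ is a multiple of $Q_i$. A *word* is an alternating product of $Q_1$ and $Q_2$.

By asymptotic freeness (Voiculescu, 1991), $\operatorname{tr}W/n\to0$ for every nonempty word $W$. It follows that $\langle Wc,c\rangle/n\to0$ and $\|Wc\|^2/n\to1$. Also $\langle c,x^*\rangle/n\to2\rho$, since $\dim(A\cap B)/n\to2\rho$.

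Let $E_i$ be the span of the past queries to $P_i$ and their answers. By linearity, we may assume that each new query to $P_i$ is a unit vector orthogonal to $E_i$. Given the past, $P_1$ and $P_2$ are independent, and $P_i$ restricts to a uniformly random projection on $E_i^\perp$.

Let $F_j$ be the span of $c$ and the first $j$ queries and answers. We claim that $\|P_{F_j}Wc\|=o(\sqrt n)$ for every fixed word of length greater than $j$. This holds for $j=0$. Assume it for $j$. The conditional law of $(P_1,P_2)$ is invariant under rotations that fix $F_j$ pointwise. So the component of $Wc$ in $F_j^\perp$ is spherically symmetric. Therefore

$$\langle Wc,q\rangle=o(\sqrt n)\tag{13}$$

for these words and for any unit vector $q$ determined by the past.

Let $q$ be the next query, made to $P_i$. By the conditional uniformity of $P_i$, the vector $Q_iq$ has norm $1+o(1)$, and its component in $F_j+\mathbb Rq$ is $o(1)$. If $W$ has length greater than $j+1$, then $Q_iW$ is a combination of words of length greater than $j$. So (13) gives $\langle Wc,Q_iq\rangle=o(\sqrt n)$, which proves the claim for $j+1$.

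We may assume $\|\hat x\|\le2\|c\|$, since otherwise the error exceeds $\|c\|$. Take a word of length $T+1$. Then $\langle Wc,\hat x\rangle=o(n)$ by (13). On the other hand, $Q_ix^*=\beta x^*$ with $\beta=\sqrt{(1-\alpha)/\alpha}\ge e^{-3\rho}$, so $\langle Wc,x^*\rangle/n\to2\rho\beta^{T+1}$. The Cauchy–Schwarz inequality finishes the proof. $\square$

Thus $\Omega(\rho^{-1}\log(1/\epsilon))$ projections are needed for $\epsilon\le\rho^2$ and large $n$, matching Theorem 2. The same is true for norm balls. Indeed, replace each subspace $E$ by $(E\cap r^{-1}\mathbb B)+r\mathbb B$, where $\mathbb B$ is the Euclidean unit ball. A projection onto this set is computable from one projection onto $E$, and the solution tends to $x^*$ as $r\to0$.

On the same subspaces, Dykstra's iterates are $x_t=(P_1P_2P_1)^tc$ for $t\ge1$. The continuous part of the limiting spectrum of $P_1P_2P_1$ has upper edge $4\alpha(1-\alpha)=1-4\rho^2$ (Wachter, 1980). So the factor $\rho^{-2}$ in Theorem 3 cannot be improved either.

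## A. Proof of Proposition 2

In Lemmas 1–4, $K$ is any fixed closed convex set containing $0$, and we write $P=P_K$ and $e=e_K$. A quantity is *negligible* if it is at most $n^Ce^{-k/C}$, uniformly in $K$. Since $\rho n\ge C_0\log n$, both $n$ and $k$ are large, and negligible quantities are at most $e^{-k/C}$.

A *random line* is $\ell=Z+\mathbb RG$, with $Z$ and $G$ independent standard Gaussian vectors. Its direction $g=G/\|G\|$ is uniform. Its foot $y=Z-\langle Z,g\rangle g$ has density $\gamma(y)=(2\pi)^{-(n-1)/2}e^{-\|y\|^2/2}$ on $g^\perp$.

The first lemma says that $P$ responds to a random direction wherever $e$ is large.

**Lemma 1** *Let $s\in\mathbb R$, $\nu=1+s^2$ and $W=Z+sG$. Then*

$$\mathbb E\exp\Big(\frac{e(W)}{2\nu}-\frac{3\nu}2\,G^\top DP(W)\,G\Big)\le1.$$

**Proof:** Given $W$, the vector $\sqrt\nu\,G$ is Gaussian with identity covariance. Whatever its mean,

$$\mathbb E\Big[e^{-\frac{3\nu}2G^\top DP(W)G}\,\Big|\,W\Big]\le\det(I+3DP(W))^{-1/2}\le\det\big(I-\tfrac12DP(W)\big),$$

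because $(1+3a)^{-1/2}\le1-a/2$ on $[0,1]$. The last determinant is the Jacobian of the injective Lipschitz map $T(w)=w-\frac12P(w)$. Moreover,

$$\|w\|^2-\|T(w)\|^2=\langle w,P(w)\rangle-\tfrac14\|P(w)\|^2\ge e(w).$$

So the expectation is at most $\int\det DT(w)\,(2\pi\nu)^{-n/2}e^{-\|T(w)\|^2/(2\nu)}\,dw\le1$. $\square$

Next we compare random lines with lines whose direction is chosen orthogonal to the projection. On the set $\mathcal M=\{(c,g):P(c)\ne0,\ g\in S(P(c))\}$, define the measure

$$d\mathfrak m=\gamma(y)\,dg\,dc,\qquad y=c-\langle c,g\rangle g,$$

where $dg$ is the uniform probability on $S(P(c))$.

**Lemma 2** *Let $\beta_n=|S^{n-2}|/|S^{n-1}|$, which is of order $\sqrt n$. For every Borel set $E\subseteq\mathcal M$,*

$$\mathbb E_\ell\,\#\{c\in\ell:(c,g)\in E\}=\beta_n\int_E\frac{g^\top DP(c)g}{\|P(c)\|}\,d\mathfrak m.$$

**Proof:** Using a smooth local choice of orthonormal basis of $x^\perp$, parameterize $\mathcal M$ locally by $c$ and a point of $S^{n-2}$. The map $(c,g)\mapsto(g,y)$ is then locally Lipschitz between manifolds of dimension $2n-2$.

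Suppose $P$ is differentiable at $c$, and let $x=P(c)$. Differentiating $\langle P(c),g\rangle=0$ shows that tangent vectors have the form

$$\dot g=\xi-\frac{\langle DP(c)\dot c,g\rangle}{\|x\|}\cdot\frac x{\|x\|},\qquad\xi\perp x,g.$$

Up to a shear, $(\dot c,\xi)$ are the parameter coordinates. The volume element on lines is Euclidean in the coordinates $\dot g$ and $P_{g^\perp}\dot y=P_{g^\perp}\dot c-\langle c,g\rangle\dot g$. After a second shear, the differential is

$$(\xi,\ P_{g^\perp}\dot c,\ \langle\dot c,g\rangle)\mapsto(\xi,\ P_{g^\perp}\dot c,\ -\langle DP(c)\dot c,g\rangle/\|x\|).$$

This map is triangular, with absolute determinant $g^\top DP(c)g/\|x\|$. The area formula gives the claim, with $\beta_n$ accounting for the normalization of the two spheres. $\square$

Call $(c,g)\in\mathcal M$ *flat* if $e(c)\ge k$, $\|c\|\le3\sqrt n$, $|\langle c,g\rangle|\le\sqrt n$, and

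$$|\langle P(c+sg),g\rangle|<\kappa\rho|s|\qquad\text{for some }|s|\le\sqrt n.\tag{14}$$

**Lemma 3** *The $\mathfrak m$-measure of the flat pairs is negligible.*

**Proof:** For a line $\ell$, with $f$ as in Sec 4.2, put

$$N_\ell=\{t:\ |t|\le3\sqrt n,\ e(y+tg)\ge k/2,\ f'(t)\le4\kappa\rho\}.$$

The event that $\sqrt n\le\|G\|\le2\sqrt n$ and $|\langle Z,g\rangle|\le\sqrt n$ is independent of $\ell$ and has probability at least $1/4$. On this event, each $t\in N_\ell$ corresponds to a point $W=Z+sG$ with $|s|\le4$, and $dt\le2\sqrt n\,ds$. For fixed $s$, $P$ is almost surely differentiable at $W$, and then $t\in N_\ell$ forces $G^\top DP(W)G\le32\kappa k$.

By Lemma 1 with $\nu\le17$, this inequality and $e(W)\ge k/2$ hold together with probability at most $\exp(-k/68+816\kappa k)\le e^{-k/200}$. Hence $\mathbb E|N_\ell|\le C\sqrt n\,e^{-k/200}$.

Let $N_\ell^*$ be the union of all intervals in which $N_\ell$ has density greater than $1/2$. The maximal inequality gives $|N_\ell^*|\le4|N_\ell|$.

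Now let $(c,g)$ be flat, with $x=P(c)$ and $s$ as in (14). For $|\alpha|\le n^{-3}$, put $g'=g\cos\alpha+(x/\|x\|)\sin\alpha$ and $\ell'=c+\mathbb Rg'$. The segment from $c$ to $c+sg'$ has three properties:

- Its parameters on $\ell'$ lie in $[-3\sqrt n,3\sqrt n]$.
- By convexity, $e\ge e(c)-\sqrt n\,\|x\||\alpha|\ge k/2$ on it.
- The function $f$ of $\ell'$ changes along it by less than $(\kappa\rho+2|\alpha|)|s|\le2\kappa\rho|s|$.

Since $f'\ge0$, we have $f'\le4\kappa\rho$ on more than half of the segment. Thus $\langle c,g'\rangle\in N^*_{\ell'}$.

The uniform probability on $S^{n-1}$ is $\beta_n\cos^{n-2}\alpha\,d\alpha\,dg$, and replacing $g$ by $g'$ changes $\gamma(y)$ by a bounded factor. Integrating over $\alpha$, and then along lines, gives

$$n^{-3}\,\mathfrak m(\text{flat})\le C\int_{S^{n-1}}\int_{\mathbb R^n}\mathbf 1\{\langle c,g'\rangle\in N^*_{\ell'}\}\,\gamma(y')\,dc\,dg'=C\,\mathbb E|N_\ell^*|,$$

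where $y'$ is the foot of $\ell'$. $\square$

Call a line *bad* for $K$ if $e\ge k$ on the whole line and the line is not steep for $K$.

**Lemma 4** *A random line is bad for $K$ with negligible probability.*

**Proof:** We may discard the event $\|y\|>2\sqrt n$.

Case 1: $f$ has a root in $[-\sqrt n,\sqrt n]$. A bad line then carries a flat pair. At a flat pair, $\|P(c)\|\ge k/(3\sqrt n)$ by (2). So Lemmas 2 and 3 show that this case has negligible probability.

Case 2: $f$ has no root in that interval. Then $e(y\pm\sqrt n\,g)\le e(y)$ for one of the signs, and by symmetry it suffices to treat the plus sign. Let $q=\sqrt{2e}$ and $\bar q=\mathbb E\,q(Z)$. Convexity and $e(0)=0$ give $e(\sqrt2Z)\ge\sqrt2\,e(Z)$, so $\mathbb E\,q(Z+G)\ge2^{1/4}\bar q$.

The points $y$ and $y+\sqrt n\,g$ are within $|\langle Z,g\rangle|+\big|\|G\|-\sqrt n\big|$ of $Z$ and $Z+G$ respectively. Since $q$ is 1-Lipschitz, Gaussian concentration shows that, outside a negligible event,

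$$q(y)\le\bar q+\sqrt k/20,\qquad q(y+\sqrt n\,g)\ge2^{1/4}\bar q-\sqrt k/20.$$

On a bad line $q(y)\ge\sqrt{2k}$. These three inequalities imply $q(y+\sqrt n\,g)>q(y)$, a contradiction. $\square$

**Proof of Proposition 2:** Fix $U$, and let $K=A\cap UB_0$. Draw $c$, and then draw $g$ uniformly from $S(x^*)$. Consider the event that $\mathcal E_\rho$ occurs, $\|c\|\le2\sqrt n$, and $c+\mathbb Rg$ is not steep for $K^g$. The bound (6) uses only $g\perp x^*$, so on this event the line is bad for $K^g$.

The Gaussian density of $c$ is at most $\gamma(y)$, so the law of $(c,g)$ is dominated by $\mathfrak m$. Discard the pairs with $|\langle c,g\rangle|>\sqrt n$, which have probability at most $2e^{-n/C}$ when $\|c\|\le2\sqrt n$. Discard also the pairs that are flat for $K$, using Lemma 3.

For each remaining pair, $g^\top DP_K(c)g\ge\kappa\rho$ wherever the derivative exists. By monotonicity, $c$ is also the only point of its line at which $\langle P_K(\cdot),g\rangle$ vanishes. Lemma 2 therefore bounds the measure of the remaining pairs by

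$$\frac{2\sqrt n}{\beta_n\kappa\rho}\ \Pr_\ell\big[\ell\text{ is bad for }A\cap R_gUB_0\big].$$

Here the random line $\ell$ is independent of $U$. For each fixed $g$ the matrix $R_gU$ is Haar distributed, so $(R_gU,\ell)$ has the same law as $(U,\ell)$. By Lemma 4, the bound is negligible after averaging over $U$.

Thus the expected measure of $\Gamma$, restricted to $\mathcal E_\rho\cap\{\|c\|\le2\sqrt n\}$, is negligible. Markov's inequality and $\Pr[\|c\|>2\sqrt n]\le e^{-n/2}$ complete the proof. $\square$
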